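# Tight Lower Bounds on LP Size in Zero-Sum Asymmetric Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Shamma solve an $N$-stage zero-sum repeated game with one informed player by a linear program (LP) with $O(|K||A|^N+|B||A|^{N-1})$ inequalities. Here $K$ is the state set, and $A$ and $B$ are the action sets of the informed and the uninformed player. This paper proves matching worst case lower bounds. They hold for every LP in which the prior enters linearly, either in the objective or in the right hand side. For each $|A|\ge2$, we construct a single game in which, at every horizon, their LP is at most nine times as large as the smallest exact one. We also show that $|A|^N$ inequalities are needed, up to polylogarithmic factors, in games where $|K|$ and $|B|$ are an arbitrarily small power of $|A|^N$. For $\lambda$-discounted games, truncation approximates the value within $\epsilon$ by an LP of size proportional to $\epsilon^{-\theta}$, where $\theta=\ln|A|/\ln\frac1{1-\lambda}$. We prove that no smaller exponent is compatible with polynomial dependence on $|K|$ and $|B|$. These bounds are unconditional. Under the strong exponential time hypothesis, the exponents $N$ and $\theta$ also bound the running time of arbitrary algorithms, the latter for rational $\lambda$ and $|A|$ a power of two.

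## I. Introduction

In network interdiction [4], arms control [2] and other lasting conflicts, one side knows something that the other can only infer from its moves. Planning in such a conflict means accounting for what each sequence of moves reveals. The number of sequences grows quickly, so it matters whether they all have to be examined.

This paper considers two-player zero-sum repeated games in which a state is drawn once and told to the informed player only. Actions are observed and payoffs are not. The sequence form [5] solves the $N$-stage game by an LP indexed by the histories of both players. Li and Shamma [1] removed the uninformed player's history, leaving an LP indexed by the $|A|^N$ histories of the informed player. Later LPs for richer models are also exponential in the horizon [6], [7]. Hardness is known for signaling in zero-sum games [8], [9], which amounts to computing the limiting average value. Those results do not determine the cost of a given horizon or discount rate. We know of no earlier lower bound that matches the LPs of [1].

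We begin with finite stage games. The obstacle to a lower bound is that a repeated game has no dynamics. The state never changes, every action is always available, and only total payoffs count. We overcome this with *relay games*, in which optimal play forces the uninformed player to follow a prescribed switched linear system. The construction spends no stage and no informed action on bookkeeping, which is why the exponents come out exactly. It gives three results.

- There are games in which the LP of [1] is optimal within a factor of nine at every horizon (Theorem 4).
- The degree $N$ in $|A|$ cannot be lowered in exchange for any polynomial in $|K|$ and $|B|$ (Theorem 6).
- Under the strong exponential time hypothesis (SETH), the same holds for running time, even if only the uninformed player's first move is requested (Theorem 8).

The LP bounds cover all LPs in which the prior enters linearly in the objective or in the right hand side.

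We then turn to discounted games, which [1] approximates by truncation. The alternative scheme of Kamble, Loiseau and Walrand [10] uses a grid whose size is exponential in $|K|$. We show that among LPs of polynomial size in $|K|$ and $|B|$, truncation approximates the value with the best possible exponent of $1/\epsilon$ (Theorem 9). Theorem 10 is the conditional counterpart for running time.

The relay game and the resulting bounds are the contribution of this paper. The polyhedral tools are borrowed. Face counting is due to Goemans [13], folding to Ben-Tal and Nemirovski [14], and the identity linking the tent map to the parabola appears in Yarotsky [15]. The passage from LPs to nonnegative factorizations is due to Yannakakis [11], and its approximate form to [12]. Lemma 5 applies the junta method of [17], [18] to the matrix of [16], and we include a proof of the version we need. Kwan, Sauermann and Zhao [20] gave low dimensional polytopes whose extension complexity is nearly their number of facets. The SETH reductions use the splitting technique of [22].

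Section II treats finite stage games, and Section III treats discounted games. Section IV evaluates the bounds for two informed actions, and Section V lists open questions.

## II. Finite Stage Asymmetric Repeated Games

**Notation.** We write $\Delta(K)$ for the probability distributions on $K$, $\mathbf 1$ for the all-ones vector, and $e_s$ for a unit vector. Vector inequalities are entrywise. A history $h$ is a finite sequence of informed actions, $|h|$ is its length, and $ha$ is $h$ followed by $a$.

### A. Setup

A game consists of finite sets $K$, $A=\{0,\dots,n-1\}$ with $n\ge2$, and $B$, together with matrices $M_a\in\mathbb R^{K\times B}$ for $a\in A$. A state $k$ is drawn from the prior $p\in\Delta(K)$ and told to the informed player. At each stage the players simultaneously choose $a\in A$ and $b\in B$, and the uninformed player pays $(M_a)_{k,b}$.

To cover Section III at the same time, we give stage $t$ the weight $\beta^{t-1}$, where $0<\beta\le1$. The horizon $H$ may be infinite if $\beta<1$. The value is denoted by $v_{\beta,H}(p)$. The $N$-stage value of [1] is $V_N=v_{1,N}$.

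A strategy of the uninformed player will always be a family $y=(y_h)_{|h|<H}$ with $y_h\in\Delta(B)$. It *guarantees* $\ell\in\mathbb R^K$ if
$$\sum_{t=1}^H\beta^{t-1}M_{a_t}y_{a_1\cdots a_{t-1}}\le\ell\qquad\text{for all }a_1,a_2,\dots\in A.\tag{1}$$
Let $\mathcal G$ be the set of vectors that can be guaranteed.

**Proposition 1** ([1], [3]). *The uninformed player has a security strategy of this form, and $v_{\beta,H}(p)=\min_{\ell\in\mathcal G}p^T\ell$. A strategy is a security strategy exactly when it guarantees a minimizer.*

For $H=N$, this minimum is the LP of [1, Theorems 4 and 15]. Its number of inequalities is
$$s_N=|K|n^N+|B|(1+n+\dots+n^{N-1}).\tag{2}$$

An *LP formulation* of a function $v$ on $\Delta(K)$ with error $\epsilon$ consists of a polyhedron $\mathcal P$ and an affine map $\phi$ into $\mathbb R^K$ such that
$$\hat v(p)=\min_{z\in\mathcal P}p^T\phi(z)\qquad\text{satisfies}\qquad|\hat v(p)-v(p)|\le\epsilon\ \text{ for all }p\in\Delta(K).$$
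It is *exact* if $\epsilon=0$. Its *size* is the number of inequalities describing $\mathcal P$. Variables and equations are not counted. The coefficients may be arbitrary real numbers, depending in any way on the game and the horizon. By separation,
$$\phi(\mathcal P)+\mathbb R^K_+=\{\ell:\ p^T\ell\ge\hat v(p)\text{ for all }p\in\Delta(K)\}.\tag{3}$$

This definition also covers the other LPs of [1]. In the informed player's LP, absorbing $p^k$ into the realization plan moves $p$ to the right hand side. The dual of any such maximization is a formulation with the same number of inequalities. In an LP that minimizes $L$ to obtain the dual game value at the regret $w$, we treat $w$ as a variable and take $\phi=L\mathbf 1-w$.

### B. Relay games

A *system* with $d$ coordinates and $d'$ controls is a family of matrices $O_a\in\mathbb R^{d\times(d+d')}$, $a\in A$. A *solution* of depth $H$ consists of nonnegative vectors $x_h\in\mathbb R^d$ and $\omega_h\in\mathbb R^{d'}$, for $|h|\le H$, such that
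$$x_{ha}=O_a(x_h,\omega_h)\qquad\text{for }|h|<H,\ a\in A.$$
A vector $x$ is *viable* if some solution of depth $H$ has $x_\emptyset=x$ and $\mathbf 1^Tx_h+\mathbf 1^T\omega_h\le1$ for all $h$.

The *relay game* of the system has
$$K=\{0,1\}\times\{0,\dots,d\},\qquad B=\{0,1\}\times\{0,\dots,d+d'\}.$$
We call the first component the copy. For $x\in\mathbb R^d$, let $\iota_i(x)\in\mathbb R^K$ equal $(1-\mathbf 1^Tx,\,x)$ on copy $i$ and zero on the other copy. For a vector indexed by $K$ or $B$, let $\pi$ add the two copies and delete coordinate $0$. Thus $\iota_i$ is affine, $\pi$ is linear, and $\pi\iota_i(x)=x$.

Let $\chi(a)\in\{0,1\}$ be the parity of $a$. For $b\in B$ in copy $j$, write $\pi e_b=(x,\omega)$, and define matrices $C$ and $D_a$ by
$$Ce_b=\iota_j(x),\qquad D_ae_b=\iota_{\chi(a)}\big(O_a(x,\omega)\big).$$
The payoffs are
$$M_a=C-\beta D_a.\tag{4}$$
The matrix $C$ is nonnegative, all columns of $C$ and $D_a$ sum to one, and the rows of $D_a$ outside copy $\chi(a)$ vanish. For $y\in\Delta(B)$ with $\pi y=(x,\omega)$, we have $\pi Cy=x$ and $\pi D_ay=O_a(x,\omega)$.

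One may think of $Cy$ as a stock that the uninformed player spends, and of $D_ay$ as a stock that is returned to him. The informed player chooses which copy receives the return and can starve either copy forever. The uninformed player therefore can never spend ahead of what he holds.

**Lemma 2.** *Consider a relay game.*

*(i) Suppose $y$ guarantees $\ell$. Put $\mu=\mathbf 1^T\ell-1$ and*
$$\ell_\emptyset=\ell,\qquad\ell_{ha}=(\ell_h-M_ay_h)/\beta,\qquad r_h=\ell_h-Cy_h.$$
*Then $\ell_h\ge0$ for $|h|\le H$. For $|h|<H$,*
$$r_h\ge0,\qquad\mathbf 1^Tr_h=\mu\beta^{-|h|},\qquad\ell_{ha}=r_h/\beta+D_ay_h.\tag{5}$$
*In particular, $\mu\ge0$.*

*(ii) The vector $\iota_0(x)$ belongs to $\mathcal G$ if and only if $x$ is viable.*

The vector $-\ell_h$ is the anti-discounted regret of [1] with initial regret $-\ell$.

*Proof.* (i) Fix a state $k$, and let $a$ be an action whose parity differs from the copy of $k$. Row $k$ of $M_a$ equals row $k$ of $C$ and is nonnegative. Apply (1) to $h$ followed by $a,a,\dots$. It shows that coordinate $k$ of the sum over the first $|h|$ stages is at most $\ell^k$. This sum equals $\ell-\beta^{|h|}\ell_h$, so $\ell_h^k\ge0$.

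The last identity in (5) follows from (4). With the same $k$ and $a$, it gives $r_h^k=\beta\ell_{ha}^k\ge0$. Summing its coordinates gives $\mathbf 1^T\ell_{ha}-1=(\mathbf 1^T\ell_h-1)/\beta$. Since $\mathbf 1^Tr_h=\mathbf 1^T\ell_h-1$, the middle identity follows.

(ii) Suppose $\ell=\iota_0(x)\in\mathcal G$. Then $\mu=0$, so every $r_h$ vanishes and every $\ell_h$ lies in $\Delta(K)$. Put $x_h=\pi\ell_h$. For $|h|<H$, the equation $\ell_h=Cy_h$ shows that $\pi y_h=(x_h,\omega_h)$ for some $\omega_h\ge0$, with total mass at most one. The equation $\ell_{ha}=D_ay_h$ gives $x_{ha}=O_a(x_h,\omega_h)$. Taking $\omega_h=0$ at depth $H$, we see that $x$ is viable.

Conversely, take a solution showing that $x$ is viable. Let $j(h)$ be the parity of the last action of $h$, with $j(\emptyset)=0$. Let $y_h$ equal $(1-\mathbf 1^Tx_h-\mathbf 1^T\omega_h,\,x_h,\,\omega_h)$ on copy $j(h)$ and zero on the other copy. Then
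$$M_ay_h=\iota_{j(h)}(x_h)-\beta\,\iota_{j(ha)}(x_{ha}).$$
The partial sums in (1) telescope to $\iota_0(x)-\beta^{|h|}\iota_{j(h)}(x_h)\le\iota_0(x)$. ∎

For approximations, we need a quantitative version. Call a system *simple* if it has no controls and every column of every $O_a$ has $1$-norm at most one. Its relay game has $K=B$, $C=I$, and payoffs in $[-2,2]$. For $h=a_1\cdots a_N$, write $O_h=O_{a_N}\cdots O_{a_1}$.

**Lemma 3.** *Consider the relay game of a simple system. Let $|h|=N\le H$ and $\kappa=\beta^N/(2N)$. For every coordinate $s$ and every $\ell\in\mathcal G$,*
$$\mathbf 1^T\ell+\kappa\,(O_h\pi\ell)^s\ge1.\tag{6}$$

*Proof.* For a history $g$ with $|g|<N$, (5) gives
$$\pi\ell_{ga}-O_a\pi\ell_g=\pi r_g/\beta-O_a\pi r_g.$$
The right hand side has $1$-norm at most $2\mu\beta^{-N}$. No $O_a$ increases the $1$-norm, so summing along $h$ gives $\|\pi\ell_h-O_h\pi\ell\|_1\le\mu/\kappa$. Since $\pi\ell_h\ge0$, inequality (6) follows. ∎

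### C. Lower bounds on LP formulations

We first match (2) up to an absolute constant.

**Theorem 4.** *Let $n\ge2$, $m\ge1$ and $0<\beta\le1$. There is a game with*
$$|A|=n,\qquad|K|=4m+22,\qquad|B|=2(mn+2m+2n+9)$$
*such that, for every $N\ge1$, every exact LP formulation of $v_{\beta,N}$ has size at least*
$$J_N=m(n+n^2+\dots+n^N).$$
*The same bound holds for any polyhedron that maps affinely onto the set of first moves $y_\emptyset$ of security strategies at the uniform prior. If $m\ge35$, then $J_N\ge s_N/9$.*

*Proof.* A *fold* is a step $(u,z)\to(u',z')$ in the plane with
$$u'\le2u,\qquad u'\le2-2u,\qquad z'=4z-u'.$$
If a fold ends on or below the parabola $z=u(1-u)$, then it starts on or below it. Indeed, $1-u'\ge|2u-1|$, so
$$4z=z'+u'\le1-(1-u')^2\le4u(1-u).$$
Conversely, a point of the parabola with $0<u'<1$ is reached by a fold from the two points of the parabola with $u=u'/2$ and $u=1-u'/2$. Hence $2^J$ distinct points of the parabola reach $Q^*=(1/2,1/4)$ by chains of $J$ folds inside $[0,1]^2$.

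We now build a system that runs one chain through the whole history tree. Its coordinates are a scale $\xi$, a counter $c$, two points $P,Q\in\mathbb R^2$, and $2m+4$ slacks. Its controls are points $P_1,\dots,P_{n-1}\in\mathbb R^2$ and numbers $u_{a,j}$ for $a\in A$, $1\le j\le m$. Put
$$P_0=P,\qquad P_n=Q,\qquad(u_{a,0},z_{a,0})=P_a,\qquad z_{a,j}=4z_{a,j-1}-u_{a,j}.$$
Under action $a$, the new coordinates are
$$\xi'=\xi,\qquad c'=c-\xi,\qquad P'=(u_{a,m},z_{a,m}),\qquad Q'=P_{a+1},$$
and the new slacks are
$$2u_{a,j-1}-u_{a,j},\quad2\xi-2u_{a,j-1}-u_{a,j}\quad(1\le j\le m),\qquad c'\pm(P'-Q')^i\quad(i=1,2).$$
These maps are linear. We have $d=2m+10$ and $d'=mn+2n-2$, so the relay game has the stated dimensions.

Note that $J_0=0$ and $J_t=n(m+J_{t-1})$. Suppose a solution of depth $t\ge1$ starts with $\xi=1$ and $c=t$. We claim that $P$ reaches $Q$ in $J_t$ folds. For each $a$, the first $2m$ slacks show that $P_a$ reaches $P'$ in $m$ folds. If $t=1$, the last four slacks force $P'=P_{a+1}$. If $t>1$, then $P'$ reaches $P_{a+1}$ in $J_{t-1}$ folds by induction. Joining these chains for $a=0,\dots,n-1$ proves the claim.

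Conversely, a chain of $J_t$ folds inside $[0,1]^2$ yields such a solution, for any nonnegative initial slacks. Cut the chain into $n$ parts of equal length, and let $P_1,\dots,P_{n-1}$ be the cut points. The first $m$ folds of part $a$ supply the $u_{a,j}$, and the rest of that part is handled recursively. The last four slacks are nonnegative because either $c'\ge1$, or $c'=0$ and $P'=Q'$.

Take $t=H=N$. Multiply the solutions for our $2^{J_N}$ chains by a common $\alpha>0$, small enough that all masses are at most one. By Lemma 2(ii) and homogeneity, the convex set
$$\Pi=\{P:\ \iota_0(\alpha\cdot(1,N,P,Q^*,0))\in\mathcal G\}$$
lies on or below the parabola and contains $2^{J_N}$ points of it. Each of these points is exposed in $\Pi$ by a tangent of the parabola.

Let $\mathcal F=\{\ell\in\mathcal G:\mathbf 1^T\ell=1\}$, and suppose that $\mathcal F$ is an affine image of a polyhedron with $s$ inequalities. Adding variables and equations, we get the same for $\Pi$. Distinct exposed points have distinct faces as preimages, and a nonempty face is determined by its set of tight inequalities. Thus $2^s\ge2^{J_N}$.

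For an exact formulation, (3) gives $\mathcal G=\phi(\mathcal P)+\mathbb R^K_+$. Since $\mathbf 1^T\ell\ge1$ on $\mathcal G$, the set $\mathcal F$ is the image of $\{z\in\mathcal P:\mathbf 1^T\phi(z)=1\}$. This proves the first assertion.

At the uniform prior, the security strategies are those that guarantee some $\ell\in\mathcal F$, and then $\ell=Cy_\emptyset$ by (5). So $C$ maps the set of their first moves onto $\mathcal F$, which proves the second assertion. Finally,
$$\frac{s_N}{J_N}\le\frac{|K|}m+\frac{|B|}{mn}\le8+\frac{35}m.\qquad∎$$

In Theorem 4, $|B|$ exceeds $|A|$. That theorem therefore leaves room for a mirror image of [1], linear in $|A|$ and of high degree in $|B|$. To exclude this, we use the following bound on nonnegative factorizations.

**Lemma 5** (after [17], [18]). *Let $U$ be the disjoint union of nonempty finite sets $U_1,\dots,U_m$, with $m\ge2$. Let $R$ range over the sets with one element in each $U_i$, and let $Z$ range over all subsets of $U$. Suppose*
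$$F(R,Z):=(1-|R\cap Z|)^2+\eta_R=\sum_{j=1}^\rho f_j(R)\,g_j(Z),$$
*where $f_j,g_j\ge0$ and $0\le\eta_R\le1/(2m)$. Then, with $\gamma=1/(8m^22^m)$,*
$$\prod_{i=1}^m|U_i|\le\rho\left(2m\gamma^{-2}\ln(\rho/\gamma)\right)^m.$$

*Proof.* Let $Z$ be uniformly distributed. Discard zero terms and rescale so that $\mathbf E g_j=1$. Since $F\le m^2$, we have $\sum_jf_j(R)\le m^2$ and $f_j(R)\max g_j\le m^2$. Define
$$L_R(g)=2^m\,\mathbf E\big[g(Z)\,(1_{R\cap Z=\emptyset}-1_{|R\cap Z|=1})\big].$$
Then
$$\sum_jf_j(R)L_R(g_j)=1+\eta_R-m\eta_R\ge\tfrac12.\tag{7}$$
Call $j$ heavy if $\max g_j>\rho/\gamma$, and light otherwise. Since $L_R(g_j)\le2^m$, the heavy terms contribute at most $m^22^m\gamma=1/8$ to (7).

Fix a light $j$, and put $\hat g_j(I)=\mathbf E[g_j(Z)(-1)^{|I\cap Z|}]$. Call $I\subseteq U$ large if $|I|\le m$ and $|\hat g_j(I)|>\gamma$. Choose a maximal family of large sets whose indicator vectors are linearly independent over $\mathbb F_2$. Its union $W_j$ contains every large set.

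We bound the size of this family by the entropy argument of [19]. The distribution with density $g_j$ has relative entropy at most $\ln(\rho/\gamma)$ with respect to the uniform one. Under the uniform distribution, the chosen parities are independent fair bits. The relative entropy is therefore at least the sum of the relative entropies of these bits. By Pinsker's inequality, each of those is at least $\gamma^2/2$. Hence
$$|W_j|\le2m\gamma^{-2}\ln(\rho/\gamma).$$

If $R$ has an element $i\notin W_j$, then
$$L_R(g_j)\le2^m\,\mathbf E\big[g_j\,(1_{R\cap Z=\emptyset}-1_{R\cap Z=\{i\}})\big]=2\sum_{I:\ i\in I\subseteq R}\hat g_j(I)\le2^m\gamma.$$
If this happened for every light $j$, the light terms would also contribute at most $1/8$, contradicting (7). So every $R$ lies in some $W_j$. Each $W_j$ contains at most $|W_j|^m$ of the sets $R$, which gives the bound. ∎

**Theorem 6.** *For each $\delta\in(0,1)$ there are constants $c$ and $T_0$ with the following property. Let $n\ge2$, $N\ge1$, $T=n^N\ge T_0$ and $0<\beta\le1$. There is a game with $|A|=n$, $|K|=|B|\le T^\delta$ and payoffs in $[-2,2]$ such that, for every horizon $H\ge N$, every LP formulation of $v_{\beta,H}$ with error $\beta^NT^{-\delta}$ has size at least $T/(\ln T)^c$.*

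*Proof.* Let $m=\lceil7/\delta\rceil$. Throughout, $T$ is large in terms of $m$ alone. By Bertrand's postulate, there are primes
$$q_i\in(2^{-i}T^{1/m},\,2^{1-i}T^{1/m}],\qquad i=1,\dots,m.$$
They are distinct, and $2^{-m^2}T\le\prod_iq_i\le T$. Let $U_i=\{i\}\times\mathbb Z_{q_i}$.

A history $h$ of length $N$ encodes the integer $\langle h\rangle=\sum_ta_tn^{t-1}$, which ranges over $0,\dots,T-1$. Put $R(h)=\{(i,\langle h\rangle\bmod q_i):1\le i\le m\}$. By the Chinese remainder theorem, every set $R$ of Lemma 5 occurs as some $R(h)$.

*The system.* It has an output coordinate $*$ and coordinates $(t,q,r,\sigma)$. Here $1\le t\le N$, the modulus $q$ is a product of at most two distinct primes $q_i$ (including $q=1$), $r\in\mathbb Z_q$, and $\sigma=\pm1$. Define $O_ae_*=0$ and
$$O_ae_{(t,q,r,\sigma)}=\begin{cases}e_{(t+1,\,q,\,r-an^{t-1},\,\sigma)}&\text{if }t<N,\\ \sigma e_*&\text{if }t=N\text{ and }r\equiv an^{N-1}\pmod q,\\0&\text{otherwise.}\end{cases}$$
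The system is simple. Since $N\le\log_2T$, its relay game has
$$|K|=|B|\le4+4Nm^2T^{2/m}\le T^{3/m}.$$
For $|h|=N$, the vector $O_he_{(1,q,r,\sigma)}$ equals $\sigma e_*$ if $\langle h\rangle\equiv r\pmod q$, and zero otherwise.

*Points of $\mathcal G$.* For $Z\subseteq U$, let $|K|x_Z$ have the following nonzero entries:

- $1$ at $(1,1,0,+1)$;
- $1$ at $(1,q_i,r,-1)$ for each $(i,r)\in Z$;
- $2$ at $(1,q_iq_j,r,+1)$ whenever $i<j$ and both $(i,r\bmod q_i)$ and $(j,r\bmod q_j)$ lie in $Z$.

Then $\mathbf 1^Tx_Z\le2d/|K|\le1$. The identity $1-t+2\binom t2=(1-t)^2$ gives
$$O_hx_Z=\frac{(1-|R(h)\cap Z|)^2}{|K|}\,e_*\qquad\text{for }|h|=N.$$
So the trajectory of $x_Z$ is nonnegative up to depth $N$ and zero afterwards, and its mass never increases. By Lemma 2(ii), $\ell_Z=\iota_0(x_Z)$ lies in $\mathcal G$.

*Inequalities valid on $\mathcal G$.* For $|h|=N$, write (6) with $s=*$ as $w_h^T\ell\ge1$. The entries of $w_h$ lie in $[1/2,3/2]$, so $w_h$ is a positive multiple of a prior.

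*The factorization.* Take a formulation of size $s$ with error $\epsilon=\beta^NT^{-\delta}$, and let $\hat{\mathcal G}=\phi(\mathcal P)+\mathbb R^K_+$. By (3) and Proposition 1, $\hat{\mathcal G}$ contains every $\ell_Z+\epsilon\mathbf 1$, and the affine function
$$\ell\mapsto w_h^T\ell-1+\epsilon\|w_h\|_1$$
is nonnegative on $\hat{\mathcal G}$.

Pull this function back to $\mathcal P\times\mathbb R^K_+$. By Farkas' lemma, it is a nonnegative combination of the constant $1$ and the $s+|K|$ slacks of that polyhedron. Evaluate it at a fixed preimage of each $\ell_Z+\epsilon\mathbf 1$ and multiply by $|K|/\kappa$. This gives a nonnegative factorization, with $\rho=s+|K|+1$ terms, of
$$(1-|R(h)\cap Z|)^2+\eta_h,\qquad\eta_h=\frac{2\epsilon\|w_h\|_1|K|}\kappa\le6N|K|^2T^{-\delta}\le6NT^{-1/m}\le\frac1{2m}.$$

Keep one history for each $R$ and apply Lemma 5. Either $\rho\ge T$, or $\rho\ge c_mT/(\ln T)^m$ for a constant $c_m>0$. Since $|K|\le T^{3/7}$, both cases give $s\ge T/(\ln T)^{m+1}$ for large $T$. ∎

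Fix $N$ and let $\delta$ be small. Theorem 6 shows that for no $N'<N$ and no constant $c'$ do all games have exact formulations of $V_N$ of size $O(|A|^{N'}(|K||B|)^{c'})$. Here $c'$ may depend on $N$. Thus the reduction that [1] achieves for $B$ has no counterpart for $A$.

### D. Lower bounds on running time

An algorithm for one given prior need not use an LP formulation. The next lemma shows that a single prior already decides viability.

**Lemma 7.** *Consider the relay game of a simple system with coordinates $s_0$ and $*$. Let $N\le H$, $0<\gamma\le1$, $\kappa=\beta^N/(2N)$ and $\zeta=\kappa\gamma/4$. Put $k_0=(0,s_0)$, $w=\mathbf 1-\zeta e_{k_0}$ and $p=w/\|w\|_1$.*

*(i) If $e_{s_0}$ is viable, then $\|w\|_1v_{\beta,H}(p)=1-\zeta$, and every security strategy has $y_\emptyset=e_{k_0}$.*

*(ii) If $(O_he_{s_0})^*\le-\gamma$ for some $h$ of length $N$, then $\|w\|_1v_{\beta,H}(p)\ge1-\zeta+\zeta\gamma/2$, and no security strategy has $y_\emptyset=e_{k_0}$.*

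*Proof.* Let $y$ guarantee $\ell$. Put $\mu=\mathbf 1^T\ell-1$ and $\nu=\mathbf 1^T\ell-\ell^{k_0}$. Both are nonnegative by Lemma 2, and
$$w^T\ell=(1-\zeta)(1+\mu)+\zeta\nu.\tag{8}$$

In case (i), $e_{k_0}=\iota_0(e_{s_0})$ lies in $\mathcal G$ and is the unique minimizer of (8). Then (5) and $C=I$ give $y_\emptyset=e_{k_0}$.

In case (ii), $(O_h\pi\ell)^*\le-\gamma\ell^{k_0}+\nu\le-\gamma+2\nu$. Lemma 3 therefore gives $\mu+2\kappa\nu\ge\kappa\gamma$. Since $\zeta/(2\kappa)\le1-\zeta$,
$$w^T\ell-(1-\zeta)\ge\frac\zeta{2\kappa}(\mu+2\kappa\nu)\ge\frac{\zeta\gamma}2.$$
If $y_\emptyset=e_{k_0}$, then $\ell^{k_0}\ge1$ by (5). Hence $\nu\le\mu$, and so $\mu\ge2\zeta$. This gives $w^T\ell\ge(1-\zeta)(1+2\zeta)>1$. But the zero vector is viable and $w^T\iota_0(0)=1$, so $y$ is not a security strategy. ∎

The values in the two cases are separated by at least
$$\beta^N\gamma^2/(16N|K|).\tag{9}$$

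SETH [21] asserts that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $L$ variables cannot be decided in time $O(2^{(1-\delta)L})$. The $N$-SUM problem asks whether $N$ of $n$ given nonnegative integers, with repetition allowed, add up to a given target. Below, $b$ is the largest bit length of an input number.

**Theorem 8.** *(i) Assume SETH, and fix $N\ge2$ and $N'<N$. No algorithm computes $V_N(p)$ within $\epsilon$, for all games with payoffs in $[-2,2]$, in time $|A|^{N'}\mathrm{poly}(|K|,|B|,b,1/\epsilon)$. No algorithm computes the first move of an exact security strategy of the uninformed player in time $|A|^{N'}\mathrm{poly}(|K|,|B|,b)$.*

*(ii) Unconditionally, $N$-SUM on $n\ge2$ integers reduces in time $n\,\mathrm{poly}(N,b)$ to computing $V_N(p)$ exactly in a game with $|A|=n$ and $|K|=|B|=12$.*

*Proof.* (i) Take a formula of fixed width with $L$ variables and $\Gamma=\mathrm{poly}(L)$ clauses. After padding, split the variables into $N$ groups of $\lceil L/N\rceil$. An action is an assignment to one group, so $n=2^{\lceil L/N\rceil}$.

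Let $f_{t,i}(a)=0$ if assigning $a$ to group $t$ satisfies clause $i$, and let $f_{t,i}(a)=1$ otherwise. Put $f_{t,0}=1$ and $\gamma=1/(\Gamma+1)$. The system has coordinates $s_0$, $*$, and $(t,i)$ for $2\le t\le N$, $0\le i\le\Gamma$. With the conventions $e_{(N+1,0)}=-e_*$ and $e_{(N+1,i)}=e_*$ for $i\ge1$, define
$$O_ae_{s_0}=\gamma\sum_{i=0}^\Gamma f_{1,i}(a)\,e_{(2,i)},\qquad O_ae_{(t,i)}=f_{t,i}(a)\,e_{(t+1,i)},\qquad O_ae_*=0.$$

This system is simple. The trajectory of $e_{s_0}$ is nonnegative before depth $N$ and zero after it. If the assignment $h$ falsifies exactly $j$ clauses, then $O_he_{s_0}=\gamma(j-1)e_*$. So case (i) of Lemma 7 holds if the formula is unsatisfiable, and case (ii) holds otherwise.

For $\beta=1$, the numbers $|K|$, $|B|$, $b$ and the inverse of (9) are polynomial in $L$. The game is built in time $n\,\mathrm{poly}(L)$. Either algorithm would thus decide satisfiability in time $2^{L\max(N',1)/N}\mathrm{poly}(L)$ for every width, contradicting SETH.

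(ii) Let the integers be $\nu_a$, $a\in A$, and let the target be $\tau$. Use five coordinates $(\xi,c,u,z,x^*)$ with updates
$$\xi'=\xi,\qquad c'=c+\xi,\qquad u'=u+\nu_a\xi,\qquad z'=z+2\nu_au+\nu_a^2\xi,$$
$$(x^*)'=z'-2\tau u'+(\tau^2+N-1)\xi-c'.$$
Start from $e_{s_0}=(1,0,0,0,0)$. After $t\ge1$ actions whose integers sum to $S$, the vector is
$$\big(1,\ t,\ S,\ S^2,\ (S-\tau)^2+N-t-1\big).$$
For $t\le N$, it has a negative entry exactly when $t=N$ and $S=\tau$, and that entry is $-1$. Divide all the matrices by their largest column $1$-norm $\Lambda$ to make the system simple. Then apply Lemma 7 with $H=N$ and $\gamma=\Lambda^{-N}$. ∎

By part (ii), even for twelve states and twelve uninformed actions, an exact algorithm of degree below $\lceil N/2\rceil$ in $|A|$ and polynomial in $b$ would beat the meet-in-the-middle exponent for $N$-SUM.

## III. $\lambda$-Discounted Asymmetric Repeated Games

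### A. Setup

Fix $\lambda\in(0,1)$ and $n=|A|\ge2$, and assume that payoffs lie in $[-2,2]$. Put
$$\beta=1-\lambda,\qquad\theta=\frac{\ln n}{\ln(1/\beta)}.$$
The discounted value and its truncation in [1] are $V_\lambda=\lambda v_{\beta,\infty}$ and $V_{\lambda,N}=\lambda v_{\beta,N}$. They differ by at most $2\beta^N$. For $0<\epsilon<1$, take the least $N$ with $2\beta^N\le\epsilon$. By (2), we obtain a formulation of $V_\lambda$ with error $\epsilon$ and size at most
$$n\,(|K|+|B|)\,(2/\epsilon)^\theta.\tag{10}$$

### B. Lower bounds on approximations of the value

Theorem 4 already applies to the truncated LPs that the two algorithms of [1] solve at each stage. One might still hope to beat (10) with a better terminal value, an uneven tree, or an LP unrelated to truncation. The next theorem covers all of these.

**Theorem 9.** *Fix $n\ge2$, $\lambda\in(0,1)$ and $\delta>0$. For every sufficiently small $\epsilon$, there is a game with $|A|=n$, $|K|=|B|\le\epsilon^{-\delta}$ and payoffs in $[-2,2]$ in which every LP formulation of $V_\lambda$ with error $\epsilon$ has size at least $\epsilon^{-\theta+\delta}$. Consequently, (10) cannot be replaced by $O((|K||B|)^{c'}\epsilon^{-\theta'})$ for any $\theta'<\theta$ and any constant $c'$.*

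*Proof.* Choose $\delta_1\in(0,1)$ so small that $\theta\delta_1\le\delta$ and $\theta_1:=\theta/(1+\theta\delta_1)>\theta-\delta$. Let $N$ be the largest integer with $T=n^N\le(\lambda/\epsilon)^{\theta_1}$. Since $\beta^N=T^{-1/\theta}$,
$$\epsilon/\lambda\le T^{-1/\theta_1}=\beta^NT^{-\delta_1}.$$

Take the game of Theorem 6 for $\delta_1$. It has $|K|=|B|\le T^{\delta_1}\le\epsilon^{-\delta}$. Dividing $\phi$ by $\lambda$ turns a formulation of $V_\lambda$ with error $\epsilon$ into one of $v_{\beta,\infty}$ with error $\epsilon/\lambda$. Its size is therefore at least $T/(\ln T)^c$. Since $T>(\lambda/\epsilon)^{\theta_1}/n$, this exceeds $\epsilon^{-\theta+\delta}$ for small $\epsilon$.

For the last assertion, choose $\delta$ with $(2c'+1)\delta<\theta-\theta'$. ∎

**Theorem 10.** *Assume SETH. Fix a power of two $n\ge2$, a rational $\lambda\in(0,1)$, and $0<\theta'<\theta$. No algorithm computes $V_\lambda(p)$ within $\epsilon$, for all games with $|A|=n$ and payoffs in $[-2,2]$, in time $\epsilon^{-\theta'}\mathrm{poly}(|K|,|B|,b)$.*

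*Proof.* Use the system from Theorem 8(i) with groups of $\log_2n$ variables, so that $N=\lceil L/\log_2n\rceil$. Its trajectories vanish after depth $N$, so the two cases of Lemma 7 still correspond to unsatisfiable and satisfiable formulas when $H=\infty$. The game and the prior have description length $\mathrm{poly}(L)$.

By (9), an error $\epsilon=\beta^N/\mathrm{poly}(L)$ suffices to decide satisfiability. The running time would be $\beta^{-N\theta'}\mathrm{poly}(L)=2^{L\theta'/\theta}\mathrm{poly}(L)$ for every width, contradicting SETH. ∎

## IV. Case Study: Two Informed Actions

In the network interdiction example of [1], the informed player chooses between two channels. Our bounds already apply to this smallest action set.

The simplest relay game has $d=d'=0$ and $\beta=1$. Then $K$, $A$ and $B$ are all $\{0,1\}$, and the payoff is $1_{b=k}-1_{a=k}$. By Lemma 2, the value at the uniform prior is $1/2$ for every horizon. From the second stage on, every security strategy must repeat the informed player's previous action. A general relay game attaches the coordinates of a system to this forced repetition.

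With $n=2$ and $m=35$, Theorem 4 gives one game with $162$ states and $306$ uninformed actions. At horizon $N$, every exact formulation needs at least $70(2^N-1)$ inequalities. The LP of [1] uses $468\cdot2^N-306$.

For discounted games with $n=2$, the optimal exponent is $\theta\approx0.576$ at the rate $\lambda=0.7$ used in [1], and $\theta\approx6.58$ at $\lambda=0.1$. These are worst case exponents over games whose state sets grow with $1/\epsilon$. They do not apply to the particular two-state network of [1]. Its value is a concave Lipschitz function of one variable, so $O(\epsilon^{-1/2})$ tangents approximate it within $\epsilon$.

## V. Future Work

We have shown that the LPs of [1] have the optimal worst case dependence on the informed player's action set, on the horizon, and on the accuracy of the discounted value. Three questions remain open:

1. What is the best degree in $|A|$ when $|K|$ and $|B|$ are constants? Theorem 8(ii) gives only conditional evidence.
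2. Is the term $|B||A|^{N-1}$ in (2) needed when $|B|$ is much larger than $|K||A|$?
3. Theorems 9 and 10 concern the value. Can a player follow an $\epsilon$-optimal strategy with less work per stage than it takes to compute the value within $\epsilon$?
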